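# Exact PPS Sampling with Logarithmic Window Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EB-PPS scheme of Hentschel, Haas, and Tian uses one pass and $n$ storage slots to draw a probability proportional to size (PPS) sample with exact inclusion probabilities and an optimally controlled size of at most $n$. This control does not extend to parts of the stream: the number of items sampled from a window of consecutive arrivals can have variance of order $n$. We determine how far this can be improved with $s$ spare slots. For $18\le s\le n/2$, the optimal worst-case window variance is $\Theta(\log(n/s))$, and so is the optimal expected value of the largest window error. The lower bound holds even for equal weights and unlimited auxiliary memory, and it remains $\Omega(\log n)$ for $s<18$. The upper bound is attained by a new scheme, Spread-PPS, which accepts arbitrary weights that it does not know in advance. It keeps the inclusion probabilities, the sample-size distribution, and the $O(1)$ amortized time of EB-PPS (with unit-cost real arithmetic), and its error bound holds with probability 1.

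## 1. Introduction

Streams drift, so a useful sample should represent each stretch of a stream as well as the stream as a whole. The EB-PPS scheme [7] gives complete control over the whole. After $t$ items with weights $w_1,\dots,w_t$, it includes item $x_i$ with probability $\rho_tw_i$, where

$$\rho_t=\min\Bigl(\frac1{\max_{i\le t}w_i},\frac n{W_t}\Bigr),\qquad W_t=\sum_{i\le t}w_i .$$

The sample size is the floor or ceiling of $C_t=\rho_tW_t\le n$, and hence has the least possible variance. Counts within the stream are another matter. For unit weights EB-PPS produces a simple random sample, so after $2n$ items the number sampled from the first half has variance $n^2/(8n-4)>n/8$.

Some unevenness is unavoidable, because a discarded item cannot be recalled. For example, take $n=4$ slots and unit weights, and demand that every window count be the floor or ceiling of its mean. After six items, any three consecutive items must contribute exactly two. The two discarded items are then three positions apart, so one is odd and one is even. After eight items, any two consecutive items must contribute exactly one. The sample must therefore contain all the odd items or all the even items, which is no longer possible.

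Existing methods avoid this conflict by using more information or more space, or by promising less. Systematic sampling [9] and Chromy's algorithm [1] keep every window error below 2, but need the final inclusion probabilities in advance. Cohen, Cormode, and Duffield [2] obtain the same bound with VarOpt samples, either offline or, with high probability, in two passes with a logarithmic factor of extra space. Their one-pass samplers [3] trade accuracy on arbitrary subsets for accuracy on ranges. For equal weights, the familiar device of keeping every $2^j$th item gives bounded error but holds up to about $2n$ items. Moreno, Zaman, and Dolson [11] keep a fixed buffer evenly spread in the sense of having small gaps, but their selection is deterministic. We know of no earlier one-pass scheme that combines the guarantees of EB-PPS with polylogarithmic window error in $n+o(n)$ slots.

We find the best possible error up to constant factors. With $n+s$ slots and $18\le s\le n/2$, our scheme Spread-PPS has window variance $O(\log(n/s))$, and no window ever has an error exceeding $O(\log(n/s))$. No scheme can improve either order. Thus 18 spare slots reduce the variance from order $n$ to order $\log n$, while $n^{0.99}$ spare slots do no better than this, and bounded error requires $\Omega(n)$ spare slots. The bounds concern windows in arrival order, and we have not optimized their constants.

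The lower bound adapts the method of Roth [12] and Halász [6] for irregularities of distribution, following the exposition in [10]. For $s=0$ it is essentially the theorems of Roth and Schmidt [13], applied to the points (arrival time, eviction time). The new step is to show that $s$ spare slots can help at only about $\log s$ of the $\log n$ scales. The upper bound uses the pivotal step of Deville and Tillé [5], which is the Union operation of [7], together with a tree of rotors in the spirit of [8] that generalizes the van der Corput sequence [4]. The main difficulty is to keep both the inclusion probabilities and the sample size exact while $\rho_t$ falls unpredictably and only a constant number of slots is free.

## 2. Overview of Spread-PPS Sampling

The weights are positive and fixed in advance, but are revealed one at a time. Note that $\rho_t$ is nonincreasing. An *$(n,s)$-scheme* holds a set $K_t\subseteq K_{t-1}\cup\{x_t\}$ of at most $n+s$ items after step $t$, and can output a sample $S_t\subseteq K_t$ such that

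$$\Pr(x_i\in S_t)=\rho_tw_i\quad(i\le t),\qquad |S_t|\in\{\lfloor C_t\rfloor,\lceil C_t\rceil\}.\tag{1}$$

Auxiliary memory and computation are unrestricted. EB-PPS is an $(n,0)$-scheme. A *window* is an interval $I\subseteq[1..t]$, and its *error* is

$$\Delta_t(I)=|\{i\in I:x_i\in S_t\}|-\rho_t\sum_{i\in I}w_i .$$

Spread-PPS requires $s\ge18$. Let $b=\lceil n/4\rceil$, and let $G=2^d$ be the least power of two with $G\ge\max(2,2n/(s-2))$. For $s\le n/2$ we have $d=O(\log(n/s))$.

The algorithm attaches a *value* in $[0,1]$ to each stored item, namely the conditional probability that the item will be output. New items first compete with a single *pending* item. An item whose value reaches 1 receives the next *ticket* $k=1,2,\dots$. From then on the algorithm works only with tickets, without looking at which items hold them. An *epoch* lasts until $b$ tickets have been issued. We use three operations.

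1. **Union** [5, 7]. Two values $f$ and $p$ are replaced by $\{f+p,0\}$ if $f+p<1$, and by $\{1,f+p-1\}$ otherwise. The new values are assigned at random so that each entry keeps its expected value.

2. **Round.** A list of values is scanned from left to right, and Union is applied to each entry and the fractional entry carried so far. This preserves the total and all expectations, and leaves at most one fractional value. Once a prefix has been scanned, its sum is unchanged and at most one of its entries can still change. Hence every prefix sum changes by at most 1, even if the last fractional value is afterwards set to 0 or 1.

3. **Thin.** This operation manages the ticket values $z_t(k)$ during an epoch. Suppose that the epoch starts after step $t_0$, with at most one fractional ticket, and set $u_t=\rho_t/\rho_{t_0}$. The *nominal value* $\tilde z_t(k)$ is $u_tz_{t_0}(k)$ for an earlier ticket. For a ticket issued during the epoch, at step $\tau_k$, it is $\rho_t/\rho_{\tau_k}$. Provided that the starting values and the nominal values each total at most $n$, Thin guarantees the following, conditionally on the state at step $t_0$.
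   - **(T1)** At most $n+s-1$ tickets are stored. All values lie in $[0,1]$, and a discarded ticket has value 0 from then on.
   - **(T2)** $\mathrm E[z_t(k)]=\tilde z_t(k)$ for all $k$, and $\sum_kz_t(k)=\sum_k\tilde z_t(k)$.
   - **(T3)** Each prefix sum $\sum_{k\le j}(z_t(k)-\tilde z_t(k))$ has absolute value at most $6d+2$ and $L^2$ norm at most $6\sqrt d+2$.

Thin is constructed in Section 3. Algorithm 1 gives the overall scheme.

```
Algorithm 1: Spread-PPS(n, s)
Initialize: f = 0, no pending item, an epoch with no tickets, ρ_0 = ρ_1
for t = 1, 2, ... do
  1  compute ρ_t and set f ← f · ρ_t / ρ_{t-1}
  2  let Thin discard tickets according to the new rate ρ_t
  3  apply Union to the pending item (value f) and x_t (value ρ_t w_t)
  4  if one of them has value 1, issue it a ticket and pass this to Thin
  5  if one has a fractional value, make it pending and set f to that
       value; otherwise set f ← 0; discard any item of value 0
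  6  if b tickets have been issued in this epoch, Round the values in
       ticket order, discard tickets of value 0, and start a new epoch
```

To output $S_t$, apply Round to a copy of the ticket values followed by the pending value. Then include each item with probability equal to its resulting value.

**Theorem 1.** *For $s\ge18$, Spread-PPS is an $(n,s)$-scheme. For every stream, step $t$, and window $I$,*

$$|\Delta_t(I)|\le72d+38\ \text{ with probability 1},\qquad \operatorname{var}[\Delta_t(I)]\le(72\sqrt d+38)^2 .$$

*Proof.* The pending value $f_t$ and the steps $\tau_k$ depend only on the weights. Set $\bar z_t(k)=\rho_t/\rho_{\tau_k}$ if $\tau_k\le t$, and $\bar z_t(k)=0$ otherwise. Imagine giving the value $\bar z_t(k)$ to the holder of ticket $k$, the value $f_t$ to the pending item, and 0 to all other items. Each step multiplies these values by $\rho_t/\rho_{t-1}$, adds the value $\rho_tw_t$, and applies Union. By induction, $x_i$ has expected value $\rho_tw_i$, and

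$$f_t+\sum_k\bar z_t(k)=C_t.\tag{2}$$

Induction over epochs, using (T2) and the properties of Round, gives $\mathrm E[z_t(k)]=\bar z_t(k)$ and $\sum_kz_t(k)=\sum_k\bar z_t(k)\le n$. The same induction verifies the proviso for Thin. The ticket values are independent of which items hold the tickets, so (1) follows. The storage bound follows from (T1), with one more slot for the pending item.

Now fix $j$ and let $E_t=\sum_{k\le j}(z_t(k)-\bar z_t(k))$. Within an epoch, $E_t$ equals $u_tE_{t_0}$ plus the sum in (T3). Closing an epoch changes $E_t$ by at most 1.

Let the completed epochs end at steps $t_1<\dots<t_p\le t$. For $i<p$, each of the $b$ tickets issued in $(t_i,t_{i+1}]$ has $\bar z_t(k)\ge\rho_t/\rho_{t_i}$. Hence (2) gives

$$\sum_{i=1}^p\frac{\rho_t}{\rho_{t_i}}\le\frac nb+1\le5 .$$

Unrolling the recursion yields $|E_t|\le(6d+2)+5(6d+3)=36d+17$. By Minkowski's inequality, $\|E_t\|_2\le36\sqrt d+17$ as well.

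Finally, consider a window $[1..a]$, and let $j$ be the number of tickets issued by step $a$. Only the holders of these tickets and the item pending after step $a$ can contribute to the window count. By (2) at step $a$, the expected count is $\sum_{k\le j}\bar z_t(k)+f_a\rho_t/\rho_a$. The pending item accounts for an error of at most 1, and the output rounding for at most 1 more. Thus $|\Delta_t([1..a])|\le|E_t|+2$. Every window is a difference of two such prefixes. ∎

The next two theorems show that these bounds have the best possible order.

**Theorem 2.** *Let $0\le s<n\le N$ and $L=\log_2(n/(s+1))$. For any $(n,s)$-scheme run on unit weights, there are steps $t,t'\in[N..2N]$ and a window $I$ such that*

$$\sqrt{\operatorname{var}[\Delta_t(I)]}\ge\frac{\sqrt L}{512}-2,\qquad \mathrm E\Bigl[\max_{I'}|\Delta_{t'}(I')|\Bigr]\ge\frac L{10240}-2 .$$

*Proof.* For $t\ge N$ we have $\rho_t=n/t$, $|S_t|=n$, and $|K_t\setminus S_t|\le s$. Fix an outcome of all the sets $K_t$ and $S_t$. For $(\xi,\zeta)\in[0,1)^2$, put $t(\zeta)=\lfloor2N/(1+\zeta)\rfloor$ and

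$$F_S(\xi,\zeta)=|\{i\le N\xi:x_i\in S_{t(\zeta)}\}|-\tfrac n2\,\xi(1+\zeta).$$

Rounding $N\xi$ down lowers the centering term by at most $n/t\le1$. Rounding the step down raises it by at most $Nn/t^2\le1$. Therefore

$$\bigl|F_S(\xi,\zeta)-\Delta_{t(\zeta)}([1..\lfloor N\xi\rfloor])\bigr|\le1.\tag{3}$$

Define $F_K$ in the same way from $K_{t(\zeta)}$. The difference $H=F_K-F_S$ is nondecreasing in $\xi$ and takes values in $[0,s]$.

Discarded items never return. So, almost everywhere, the count in $F_K$ is a sum of terms $\mathbf 1[\xi\ge i/N]\,\mathbf 1[\zeta>\zeta_i]$, one for each $x_i\in K_N$. This defines fewer than $2n$ points $(i/N,\zeta_i)$. Call a dyadic rectangle *empty* if its interior contains none of them.

The Haar function of an interval is $-1$ on its left half, $+1$ on its right half, and 0 elsewhere. For a rectangle $R$, let $h_R$ be the product of the Haar functions of its sides. If $R$ is empty, each term of the count is orthogonal to $h_R$. Integrating the centering term then gives

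$$\langle F_K,h_R\rangle=-n|R|^2/32.\tag{4}$$

Choose $J$ with $4n\le2^J<8n$, and let $j_0=\lceil\log_2(s+1)\rceil$. For each of the $\Lambda=J-j_0+1\ge L+2$ indices $j\in[j_0..J]$, let $\psi_j=-\sum_Rh_R$. Here the sum runs over the empty dyadic rectangles of width $2^{-j}$ and height $2^{j-J}$. At least half of the $2^J$ rectangles of this shape are empty, so (4) gives

$$\langle F_K,\psi_j\rangle\ge\kappa,\qquad\text{where }\kappa=n2^{-J}/64>1/512.\tag{5}$$

Consider a product $\psi=\psi_{j_1}\cdots\psi_{j_r}$ with $j_1<\dots<j_r$, and put $q=j_r-j_1$. On each dyadic rectangle $R$ of width $2^{-j_r}$ and height $2^{j_1-J}$, the product is 0 or $\pm h_R$. Indeed, only the last factor varies with $\xi$ on $R$, and only the first varies with $\zeta$. In the nonzero case $R$ is empty. There are $2^{J+q}$ such rectangles, so (4) gives

$$|\langle F_K,\psi\rangle|\le2\kappa2^{-q}.\tag{6}$$

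For fixed $\zeta$, the function $\psi$ is a signed sum of Haar functions of disjoint intervals of length $2^{-j_r}$. In particular, its integral over $\xi$ is 0. The integral of $H$ against one of these Haar functions is at most $2^{-j_r-1}$ times the increase of $H$ over the interval. These increases total at most $s$, so

$$|\langle H,\psi\rangle|\le s2^{-j_r-1}.\tag{7}$$

To prove the first assertion, let $\Phi=\sum_j\psi_j$. The $\psi_j$ are orthogonal, so $\|\Phi\|_2\le\sqrt\Lambda$. By (5) and (7),

$$\langle F_S,\Phi\rangle\ge\Lambda\kappa-s2^{-j_0}\ge\Lambda\kappa-1 .$$

Thus $\|F_S\|_2\ge\kappa\sqrt\Lambda-1$ for every outcome. Apply (3), take second moments, and choose a point $(\xi,\zeta)$ at which the second moment is at least its average. Since window errors have mean zero, the assertion follows.

To prove the second assertion, let $\Psi=\prod_j(1+\psi_j/5)-1$. The product is nonnegative and has integral 1 over $\xi$, so $\int|\Psi|\,d\xi\le2$ for every $\zeta$. Expand the product, and group its nonlinear terms by $j_1$ and $q$. Then (5) and (6) give

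$$\langle F_K,\Psi\rangle\ge\frac{\Lambda\kappa}5-\Lambda\sum_{q\ge1}\frac{(6/5)^{q-1}}{25}\,2\kappa2^{-q}=\frac{\Lambda\kappa}{10}.$$

Grouping all terms by their largest index and using (7) gives

$$|\langle H,\Psi\rangle|\le\sum_{j\ge j_0}\frac{(6/5)^{j-j_0}}5\,s2^{-j-1}\le\frac14 .$$

Consequently $\int\sup_\xi|F_S|\,d\zeta\ge\Lambda\kappa/20-1/8$. Apply (3), take expectations, and choose $\zeta$. ∎

**Theorem 3.** *Let $18\le s\le n/2$. Over all $(n,s)$-schemes, the best achievable worst-case values of $\operatorname{var}[\Delta_t(I)]$ and of $\mathrm E[\max_I|\Delta_t(I)|]$ are both $\Theta(\log(n/s))$.*

*Proof.* Theorem 1 gives the upper bounds. Theorem 2 gives the lower bounds once $n/s$ exceeds a sufficiently large constant. For smaller $n/s$, take unit weights, $t=2n$, and $I=\{1\}$. Every scheme then has $|\Delta_t(I)|=1/2$. ∎

## 3. Operations on Tickets

We first describe a subroutine, Route, that decides when each new ticket will be discarded. We then use it to construct Thin.

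**Route.** The input is a sequence of tokens with *caps* $1\ge c_1\ge c_2\ge\dots>0$, revealed one at a time. Each token $k$ must be sent to one of the $G$ intervals $[i/G,(i+1)/G)$, with the same distribution as a uniform point of $[0,c_k)$.

View these intervals as the leaves of the binary tree of dyadic subintervals of $[0,1)$. An internal node $v$ has midpoint $\gamma_v$, lower child $v^-$, and upper child $v^+$. It also has a *phase* $\phi_v\in[0,1)$. The initial phases may have any joint distribution under which those on each root-to-leaf path are independent and uniform.

Write $|B|_k$ for the length of $B\cap[0,c_k)$. Token $k$ starts at the root. At node $v$ it adds

$$q_{v,k}=|v^+|_k/|v|_k\le1/2$$

to the phase. If the result is at least 1, it subtracts 1 and moves to $v^+$. Otherwise it moves to $v^-$. Thus each node takes a systematic sample of its visitors. Let $\lambda_k$ be the leaf that the token reaches. For a union $B$ of leaves, put

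$$X_j(B)=\sum_{k\le j}\bigl(\mathbf 1[\lambda_k\subseteq B]-|B|_k/c_k\bigr).$$

**Theorem 4.** *For every $j$:*

1. *Each summand of $X_j(B)$ has mean zero.*
2. *If $B=[0,\ell)$ with $\ell$ a multiple of $1/G$, then $|X_j(B)|\le d$ and $\mathrm E[X_j(B)^2]\le d$.*
3. *If $B$ is a single leaf, then $|X_j(B)|\le3$.*

*Proof.* Define

$$\varepsilon_{v,k}=\mathbf 1[k\text{ visits }v]\,\bigl(\mathbf 1[k\text{ moves to }v^+]-q_{v,k}\bigr).$$

The phases of the proper ancestors of $v$ determine which tokens visit $v$. Given these phases, each visitor sees a uniform phase at $v$, so $\varepsilon_{v,k}$ has conditional mean zero. Also, $\varepsilon_{v,k}$ is the phase of $v$ before token $k$ minus the phase after it. Its sum over any range of consecutive tokens therefore has absolute value less than 1.

Call a sequence $g_k\ge0$ *unimodal* if each set $\{k:g_k>y\}$ is a range of consecutive tokens. For such a sequence, integrating over $y$ gives

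$$\Bigl|\sum_{k\le j}\varepsilon_{v,k}\,g_k\Bigr|\le\max_kg_k.\tag{8}$$

Let $P_k(v)=|B\cap v|_k/|v|_k$, with $0/0=0$. Along the path of token $k$, this quantity starts at $|B|_k/c_k$ and ends at $\mathbf 1[\lambda_k\subseteq B]$. The move at $v$ changes it by $\varepsilon_{v,k}(P_k(v^+)-P_k(v^-))$. Hence

$$X_j(B)=\sum_vT_v,\qquad T_v=\sum_{k\le j:\ c_k>\gamma_v}\varepsilon_{v,k}\bigl(P_k(v^+)-P_k(v^-)\bigr).$$

The omitted tokens have $q_{v,k}=0$, and so $\varepsilon_{v,k}=0$. For the included tokens, $v^-$ lies entirely below the cap, so $P_k(v^-)$ does not depend on $k$. Part 1 follows because each $\varepsilon_{v,k}$ has mean zero.

For part 2, only nodes having $\ell$ in their interior contribute. There are at most $d$ of them, and they lie on one path. If $\ell\le\gamma_v$, then $P_k(v^+)=0$. If $\ell>\gamma_v$, then $P_k(v^-)=1$ and $P_k(v^+)$ is nondecreasing in $k$. In both cases $P_k(v^-)-P_k(v^+)$ lies in $[0,1]$ and is nonincreasing over the included tokens, which form an initial segment. So $|T_v|\le1$ by (8).

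Each $T_v$ depends only on the phases of $v$ and its ancestors, and has mean zero given those of its proper ancestors. These terms are therefore orthogonal, which gives the second-moment bound.

For part 3, let $B=[i/G,(i+1)/G)$. Only ancestors of $B$ contribute. Consider the ancestor $v$ whose children have $2^h$ leaves each.

If binary digit $h$ of $i$ is 0, then $B\subseteq v^-$, and (8) gives $|T_v|\le2^{-h}$.

If the digit is 1, the coefficient in $T_v$ is $|B|_k/|v^+|_k$. As a function of the cap, this is nondecreasing up to $(i+1)/G$ and nonincreasing afterwards. It is thus unimodal in $k$, and (8) gives

$$|T_v|\le\frac1{1+(i\bmod2^h)}.$$

For the lowest 1-digit of $i$, this bound is 1. For any other 1-digit it is at most $2^{-h'}$, where $h'$ is the position of the next lower 1-digit. Each position is charged at most once, so the total is at most $1+\sum_{h\ge0}2^{-h}=3$. ∎

**Thin.** Let the epoch start with $m$ tickets of value 1, which we call *old*. The fractional ticket, if there is one, is stored throughout the epoch at its nominal value. Tickets issued during the epoch are *new*.

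If $m+b+2\le n+s$, we store every ticket at its nominal value, and (T1)–(T3) are immediate. Otherwise $m>3n/4+15$. Since either $G=2$ or $G<4n/(s-2)\le n/4$, we then have

$$m\ge3G.\tag{9}$$

The idea is to let Route thin the new tickets and to let the old tickets absorb the resulting error in the total. For this to work, the old tickets must never be asked to increase in number. Part 3 of Theorem 4 will ensure this.

At step $t$, write $u=u_t$ and define the *level*

$$\ell=\max\bigl(1/2,\ \lceil Gu\rceil/G\bigr)\ge u .$$

The level is nonincreasing in $t$. The rules are as follows.

- **New tickets.** Ticket $k$ is routed with cap $c_k=u_{\tau_k}$. It is stored as long as $\lambda_k\subseteq[0,\ell)$, with value $u/\min(c_k,\ell)$. Let $e$ be the sum $X_j([0,\ell))$ taken over all new tickets issued so far.

- **Order of the old tickets.** At the start of the epoch, send the *positions* $0,\dots,m-1$ through a second, independent tree, all with cap 1. Sort the positions by increasing leaf, breaking ties by position, and let $A_M$ be the set of the first $M$. Draw an independent uniform $R\in[0..m-1]$. Give the $i$th old ticket, in ticket order, the position $(i+R)\bmod m$.

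- **Old tickets.** Put $Q=m\ell-e$ and $M=\lceil Q\rceil$. Store the old tickets whose positions lie in $A_M$, each with value $(u/\ell)(Q/M)$.

**Theorem 5.** *These rules are well defined and satisfy (T1)–(T3).*

*Proof.* A new ticket with $c_k\le\ell$ is stored with certainty and contributes 0 to $e$. In particular, issuing a ticket does not change $Q$. When the level drops by $1/G$, the term $m\ell$ falls by $m/G\ge3$, by (9). Meanwhile $e$ changes by at most 3, by part 3 of Theorem 4. So $Q$ starts at $m$ and never increases. Moreover $Q\ge m/2-d>0$, by (9) and part 2 of Theorem 4. Hence $1\le M\le m$, and no discarded ticket is needed again. All values lie in $[0,1]$ because $u\le\ell$ and $u\le c_k$.

The number of stored new tickets is $\sum_k\min(1,\ell/c_k)+e$. The error $e$ cancels when we add $M$, so the number of stored old and new tickets is less than

$$m\ell+\sum_k\min(1,\ell/c_k)+1.$$

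If $u<1/2$, this is at most $n/2+b+1$. If $u\ge1/2$, it is at most

$$\frac\ell u\Bigl(mu+\sum_k\frac u{c_k}\Bigr)+1\le\Bigl(1+\frac2G\Bigr)n+1\le n+s-1,$$

because the expression in the first parentheses is a sum of nominal values. In both cases there are at most $n+s-2$ such tickets. Adding the fractional ticket proves (T1).

Every new ticket satisfies

$$z_t(k)-\tilde z_t(k)=\frac u\ell\bigl(\mathbf 1[\lambda_k\subseteq[0,\ell)]-\min(1,\ell/c_k)\bigr),\tag{10}$$

where both sides vanish if $c_k\le\ell$. These errors have mean zero and total $(u/\ell)e$. The old values total $(u/\ell)Q=mu-(u/\ell)e$, so the overall total is exact. Given both trees, the shift $R$ causes each old ticket to be stored with probability $M/m$. Its expected value is therefore $(u/\ell)\mathrm E[Q]/m=u$. This proves (T2).

For (T3), fix a prefix of the tickets. By (10), its new tickets contribute $u/\ell$ times a sum of the form $X_j([0,\ell))$. Its old tickets occupy a cyclic interval $Z$ of positions, and contribute

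$$\frac u\ell\Bigl(\frac QM\,|A_M\cap Z|-\ell|Z|\Bigr).$$

Let $A$ be the set of positions that the second tree sends into $[0,\ell)$, and let $Y_a=|A\cap[0,a)|-\ell a$. We bound the expression in parentheses in three steps.

- Replacing $Q/M$ by 1 changes it by at most $M-Q<1$.
- One of $A_M$ and $A$ contains the other. Replacing $A_M$ by $A$ therefore changes it by at most $|M-|A||\le1+|e|+|Y_m|$.
- What remains, $|A\cap Z|-\ell|Z|$, is a signed sum of at most three terms $Y_a$, whose indices are independent of the second tree.

Since $u/\ell\le1$, the prefix error is bounded by 2 plus the absolute values of six quantities covered by part 2 of Theorem 4. Each of these has absolute value at most $d$ and $L^2$ norm at most $\sqrt d$. This proves (T3). ∎

## 4. Algorithmic Runtime

A direct implementation spends $O(d)$ time routing each ticket. A suitable choice of initial phases removes this factor. We assume that real arithmetic, the floor function, and the generation of a uniform variate take unit time.

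**Theorem 6.** *Spread-PPS can process any $t$ items in $O(t)$ time, using $O(n)$ words of auxiliary memory. A sample can be output in $O(n)$ time.*

*Proof.* Give the root a uniform counter $r$ modulo $G$. A node with $2^h$ leaves and counter $r$ gives the counter $\lceil r/2\rceil$ to its lower child and $\lfloor r/2\rfloor$ to its upper child, both modulo $2^{h-1}$. Its phase is $((r\bmod2)+V)/2$, where $V$ is a fresh uniform variate. For either child, the map from $r$ to the pair (parity of $r$, child's counter) is a bijection. The phases on each path are therefore independent and uniform, as Route requires.

While a subtree lies entirely below the cap, every increment in it equals $1/2$. By induction on its height, a token entering it reaches the leaf whose index within the subtree is the bit reversal of $r$, and leaves the subtree in the state described by $r+1$. With a table of bit reversals this takes $O(1)$ time. We compute a node's phase and its children's counters only when the cap first falls below its right endpoint.

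Maintain a top-down list of the nodes whose upper child contains the current cap $c$. These nodes correspond to the 1-digits of $\lfloor Gc\rfloor$. Updating the list amounts to decrementing a binary counter, at a total cost of $O(G)$ per epoch. The other nodes containing $c$ have increment 0 and can be skipped.

A token follows the list until it first moves to a lower child, and then finishes in $O(1)$ time using that child's counter. If it never moves to a lower child, it ends in the leaf containing $c$. (When $c=1$, it uses the root's counter.)

Let $T$ be the number of visits to listed nodes during an epoch. Increments are at most $1/2$, so each node sends at most half of these visitors, plus one, to its upper child. Every visit is either a token's first or follows such a move. Hence $T\le b+T/2+G$, and so $T=O(n)$.

The old positions are ordered by a counting sort, and the new tickets are kept in one list per leaf. Because the caps are nonincreasing, the sum $\sum_k\min(1,\ell/c_k)$ can be maintained with a pointer and a running sum of the numbers $1/c_k$. Individual values are computed only for Round and for output, each of which takes $O(n)$ time.

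An epoch thus costs $O(n)$, in addition to $O(1)$ per scanned item. We charge this cost to the $b\ge n/4$ tickets of the preceding epoch. The first epoch needs no trees, and its final Round is charged to its own tickets. ∎

As with EB-PPS, an individual step can take time of order $n$.

## 5. Example Use Case: Means of Drifting Streams

Suppose that item $x_i$ carries a measurement $y_i$, and that $C_t=n$. The sample mean $\hat y$ is then an unbiased estimator of the weighted mean $\bar y=\sum_iw_iy_i/W_t$. Summation by parts, as in Koksma's inequality (see [10]), gives

$$\hat y-\bar y=-\frac1n\sum_{a<t}(y_{a+1}-y_a)\,\Delta_t([1..a]).$$

Let $\nu=\sum_{a<t}|y_{a+1}-y_a|$ be the total drift, and let $18\le s\le n/2$. By Theorem 1, Spread-PPS has error $O(\nu\log(n/s)/n)$ with probability 1, and root mean square error $O(\nu\sqrt{\log(n/s)}/n)$.

The latter order is the best possible for the sample mean. The windows used in Theorems 2 and 3 are prefixes, and these correspond to measurements with a single unit jump. For the single jump in the example at the start of Section 1, the root mean square error of EB-PPS exceeds $1/\sqrt{8n}$.

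The gain depends on the measurements varying slowly in arrival order. As with systematic sampling, we claim no improvement for arbitrary measurements, and periodic data can be unfavorable.

## 6. Conclusion

The control that EB-PPS gives over the total sample size extends to every window of the stream, up to a logarithmic error. For $18\le s\le n/2$ spare slots, the optimal window variance and the optimal largest error are both of order $\log(n/s)$, and one scheme attains both in constant amortized time. For $s<18$ the lower bound of order $\log n$ still holds, but our construction does not apply. Whether logarithmic error is attainable for arbitrary weights with exactly $n$ slots remains open.
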